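\documentclass[conference,10pt]{IEEEtran}

\usepackage{amssymb,amsmath,amsfonts,theorem,cite}
\newtheorem{Theorem}{Theorem}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}\,}{{\mbox{\,$\blacksquare$}\par}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fb}{\mathrm{fb}}
\newcommand{\no}{\mathrm{no}}
\allowdisplaybreaks

\begin{document}

\title{Peak Age Optimal Intermittent Status Updating with Imperfect or No Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an energy harvesting node that spends each recharge either on generating a status update through sensing/computing (S/C) or on (re)sending its stored update over an i.i.d. erasure channel. For perfect feedback and exponential recharge times, Ozel and Rafiee showed that one age threshold minimizes average peak age of information (AoI), and they left partial and absent feedback open. In this paper, we solve both cases for i.i.d. S/C and recharge times with arbitrary finite mean distributions. For any known feedback rule driven by the transmission outcomes of the current update, we prove that an age threshold depending on the received feedback is optimal among all causal policies. For memoryless feedback, which includes no feedback, the thresholds are explicit and the optimal value solves one scalar equation. We then determine how much feedback can help. If recharge times are exponential, or more generally new better than used, the optimal average peak AoI without feedback is at most $\rho^*$ times that with perfect feedback, where the sharp constant $\rho^*$ lies between $1.279$ and $1.28$. Over all recharge distributions, the sharp constant is $e/(e-1)$.
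\end{abstract}

\section{Introduction}

Age of Information (AoI) is the time elapsed since the freshest update held by a receiver was generated. It has been a standard measure of timeliness since \cite{kaul}; the survey \cite{survey} gives an overview.

In this paper, we study the \textit{intermittent status updating} problem of Ozel and Rafiee \cite{OR}, which adds channel erasures to the model of \cite{ozel}. One recharge of the node pays for one sensing/computing (S/C) operation or one transmission (Tx). Theorem 1 of \cite{OR} assumes perfect feedback, exponential recharge times and renewal policies. It shows that average peak AoI is minimized by resending an update until it is delivered or its age reaches a fixed threshold. Without feedback, \cite{OR} evaluates three schemes and makes no optimality claim. It names partial feedback and the size of the feedback gain as directions for further work.

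Energy harvesting sensors on erasure channels, with and without feedback, are treated in \cite{feng,arafa} for time average AoI. There every transmission carries a fresh sample, so the choice between sensing and resending does not arise. References \cite{gong,BU1} include this choice in slotted systems with instantaneous sensing and average resource costs, and find optimal threshold type policies under perfect feedback. With delayed feedback, \cite{BU2} obtains a $4$-approximation. Optimal preemption under general service times is the subject of \cite{champati,li}. These works concern different models, and to our knowledge \cite[Theorem 1]{OR} has remained the strongest optimality result for the present one.

Our first result, Theorem \ref{thm1}, extends that theorem to imperfect and absent feedback, general recharge distributions and all causal policies. It also gives an equation for the optimal value, which \cite{OR} finds by simulation. Theorem \ref{thm2} gives the exact worst case cost of having no feedback when recharge times are new better than used, a class that contains the model of \cite{OR}. In this class, feedback always lowers the optimal average peak AoI by less than $22\%$. Theorem \ref{thm3} gives the exact worst case over all recharge distributions, for each erasure probability and each memoryless feedback channel.

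We use several classical ideas: linearization of a ratio objective \cite{dinkelbach}, the monotone case of optimal stopping \cite{CRS}, and renewal inequalities from reliability theory \cite{BP}. Our thresholds are indices in the spirit of Gittins \cite{gittins}. The equation for the optimal value has the form of Weitzman's reservation price equation \cite{weitzman}, and its erasure free case appears in \cite{ozel}.

Section II sets up the model and Section III derives the optimal policy. Section IV specializes it to no feedback and bounds the feedback gain. Section V contains numerical evaluations and Section VI concludes.

\section{The Model}

The node stores one update and one charge. An operation cannot be preempted, uses the whole charge, and is followed by a recharge interval. After each recharge, the node either sends the stored update or replaces it through S/C. An update ages from the start of its S/C operation, and the first such operation starts at time $0$. A Tx attempt takes a deterministic time $D\geq0$ and is erased with probability $p\in[0,1)$. We write $q=1-p$.

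Each generated update comes with an independent copy of the following three mutually independent objects:
\begin{itemize}
\item An S/C time $C\geq0$ with $\E[C]<\infty$.
\item I.i.d. recharge times $I_1,I_2,\ldots\geq 0$ with $0<\E[I]<\infty$. Here $I_1$ follows the S/C operation and $I_{k+1}$ follows attempt $k$.
\item Outcomes and feedback symbols $(h_k,F_k)_{k\geq1}$. Attempt $k$ succeeds if $h_k=1$, which has probability $q$ independently of $(h_j,F_j)_{j<k}$. After the attempt the node sees $F_k$. This symbol lies in a countable alphabet and has an arbitrary known conditional distribution given $h_1,\ldots,h_k$ and $F^{k-1}=(F_1,\ldots,F_{k-1})$.
\end{itemize}
This covers reports that are lost, corrupted, cumulative, or delayed by some number of attempts. Feedback is \textit{memoryless} if $F_k$ is the output of a fixed memoryless channel with input $h_k$. Perfect feedback ($F_k=h_k$) and no feedback ($F_k$ constant) are both memoryless. With exponential $I$, they are the two settings of \cite{OR}.

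We define $Z_k=I_k+D$, $T_k=Z_1+\cdots+Z_k$, $K=\min\{k:h_k=1\}$ and
\[
c=\E[C]+\E[I],\qquad \mu=D+\E[I],\qquad \nu=\mu/q .
\]
If the node never idles, the update has age $A_k=C+T_k-D$ when attempt $k$ is decided. If it is given $n\geq0$ attempts, the next S/C operation starts
\[
X(n)=C+I_1+\sum_{k=1}^{n}Z_{k+1}
\]
time units after its own. It is delivered if and only if $K\leq n$, and its age at delivery is then $C+T_K$.

We allow \textbf{all causal policies}. They may use the entire observed past, randomize, and idle with a full charge. Idling brings no energy or information. No renewal or ergodic structure is assumed.

Only the first reception of an update lowers the AoI, so only that reception counts as a delivery. Let $t_j'$ be the time of the $j$th delivery, $S_j$ the age of that update at $t_j'$, and $Y_{j+1}=t'_{j+1}-t'_j$. The average peak AoI is
\begin{align}\label{paoi}
\Delta^p=\liminf_{N\to\infty}\frac1N\sum_{j=1}^N(S_j+Y_{j+1}),
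\end{align}
with $\Delta^p=\infty$ if there are finitely many deliveries.

\section{Average Peak AoI Minimization with Imperfect Feedback}

In this section, the node may not know whether its stored update has been delivered. For a feedback history $f$ of length $k-1$ and positive probability, let
\[
\pi(f)=\Pr(K\geq k\mid F^{k-1}=f),\qquad \pi_k=\pi(F^{k-1}).
\]
The empty history has $\pi(\emptyset)=1$. Let $fF$ denote $f$ extended by the next feedback symbol, and let $Z$ be an independent copy of $Z_1$. For real $y$, set $U^{(0)}=0$ and
\begin{align}\nonumber
U^{(m+1)}(y,f)=\big(&q\pi(f)y-\mu\\&+\E[U^{(m)}(y-Z,fF)\mid f]\big)^+ .\label{rec}
\end{align}
We will see that $U=\lim_m U^{(m)}$ exists. We then define
\begin{align*}
J(f)&=\inf\{y:U(y,f)>0\},\\
\Phi(\gamma)&=\E[U(\gamma-C-T_1,\emptyset)],
\end{align*}
where $\inf\emptyset=\nu/0=\infty$. The index $J$ does not depend on the distribution of $C$. Our main result is as follows.

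\begin{Theorem}\label{thm1}
In the model of Section II, the equation $\Phi(\gamma)=c$ has a unique solution $\gamma^*$, and the following hold.

(a) Every causal policy has $\Delta^p\geq\gamma^*$ almost surely.

(b) Consider the policy that never idles, makes attempt $k$ if
\begin{align}\label{rule}
A_k<W(F^{k-1}),\qquad W(f)\triangleq\gamma^*-D-J(f),
\end{align}
and otherwise generates a new update. Under this policy, the average in (\ref{paoi}) converges to $\gamma^*$ almost surely. Moreover, $\nu\leq J(f)\leq\nu/\pi(f)$, and hence $\gamma^*=W(\emptyset)+D+\nu$.

(c) If feedback is memoryless, then
\begin{align}\label{explicit}
W(f)=\gamma^*-D-\frac{\nu}{\prod_j\Pr(h_1=0\mid F_1=f_j)},
\end{align}
and the function that determines $\gamma^*$ is
\begin{align}\label{value}
\Phi(\gamma)=\E\big[(\gamma-C-T_K-\nu/\pi_K)^+\big].
\end{align}
\end{Theorem}

\begin{Proof}
\textit{Step 1: The recursion.} Since $h_k$ is independent of the past, $\E[\pi(fF)\mid f]=p\pi(f)$. By induction in (\ref{rec}), $U^{(m)}$ is nondecreasing in $m$, and $U^{(m)}(\cdot,f)$ vanishes on $y\leq\nu$, is nondecreasing, and is Lipschitz with constant $q\pi(f)+p\pi(f)=\pi(f)$. So $U$ exists, has the same properties, and satisfies $0\leq U(y,f)\leq\pi(f)(y-\nu)^+$. Monotone convergence gives $U=Q^+$, where
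\begin{align}\label{Q}
Q(y,f)=q\pi(f)y-\mu+\E[U(y-Z,fF)\mid f].
\end{align}
It follows that $U(y,f)>0$ exactly when $y>J(f)$, and that $\nu\leq J(f)\leq\nu/\pi(f)$.

The function $\Phi$ is continuous and vanishes for $\gamma\leq0$. Since $Q(\cdot,\emptyset)$ grows with slope at least $q$, $\Phi$ tends to infinity and is strictly increasing where it is positive. As $c>0$, the root $\gamma^*$ exists and is unique. In Steps 2--4 we write $\gamma=\gamma^*$.

\textit{Step 2: A single update.} Fix a causal policy and consider the $i$th generated update, dropping the index $i$ where possible. Let $\mathcal G=\mathcal G_{i-1}$ be generated by the private randomness of the policy and all variables of the earlier updates, observed or not. Let $\mathcal F_k$ be generated by $\mathcal G$, $C$, $I_1,\ldots,I_k$ and $F^{k-1}$. Let $n$ be the number of attempts given to the update, with $n=0$ if it is never generated. Causality implies $\{n\geq k\}\in\mathcal F_k$.

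Put $y_k=\gamma-C-T_k$ and $\sigma=\#\{k:y_k\geq0\}$. Then $\E[\sigma]<\infty$, because a renewal function is finite. Define
\[
n'=\min\{n,\sigma\},\qquad \xi=X(n')-y_K\one\{K\leq n'\}.
\]
The event $\{n'\geq k\}$ is in $\mathcal F_k$, the time $Z_{k+1}$ is independent of $\mathcal F_k$, and $\Pr(K=k\mid\mathcal F_k)=q\pi_k$. With $r_k\triangleq q\pi_ky_k-\mu$, we obtain
\begin{align}\label{onepacket}
\E[\xi\mid\mathcal G]=c-\E\Big[\sum_{k=1}^{n'}r_k\,\Big|\,\mathcal G\Big].
\end{align}
Let $U_k$ and $Q_k$ be the values of $U$ and $Q$ at $(y_k,F^{k-1})$. By (\ref{Q}), $r_k=Q_k-\E[U_{k+1}\mid\mathcal F_k]$. All these terms are uniformly bounded for $k\leq\sigma$, so sums and expectations may be exchanged. Using $Q_k\leq U_k$,
\begin{align}\nonumber
\E\Big[\sum_{k=1}^{n'}r_k\,\Big|\,\mathcal G\Big]&=\E\Big[\sum_{k=1}^{n'}(Q_k-U_{k+1})\,\Big|\,\mathcal G\Big]\\
&\leq\E[U_1-U_{n'+1}\mid\mathcal G]\leq\Phi(\gamma)=c.\label{tel}
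\end{align}
Hence $\E[\xi\mid\mathcal G]\geq0$.

The rule (\ref{rule}) continues exactly while $U_k>0$. For this rule $n\leq\sigma$, $Q_k=U_k$ for $k\leq n$, and $U_{n+1}=0$. Both inequalities in (\ref{tel}) are then equalities, and $\E[\xi]=0$.

\textit{Step 3: Proof of (a).} We have $-\gamma\leq\xi_i\leq H_i$, where $H_i=X_i(\sigma_i)$. The $H_i$ are identically distributed with mean $c+\mu\E[\sigma]<\infty$, and $H_i$ is independent of $\mathcal G_{i-1}$. For $M>0$, the bounded $\mathcal G_i$-measurable variable $\min\{\xi_i,M\}$ therefore has conditional mean at least $-\E[(H_1-M)^+]$ given $\mathcal G_{i-1}$. We apply the strong law for bounded martingale differences and then let $M\to\infty$ to get
\begin{align}\label{slln}
\liminf_{g\to\infty}\frac1g\sum_{i=1}^g\xi_i\geq0\quad\mbox{almost surely.}
\end{align}

Take a sample path with infinitely many deliveries, and let $g=g(N)$ be the index of the $N$th delivered update. Put
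\[
P_N=t'_{N+1}+\sum_{j=1}^NS_j=t_1'+\sum_{j=1}^N(S_j+Y_{j+1}).
\]
A delivered update has $S\geq C+T_K$. Thus $\gamma-S\leq y_K\one\{K\leq n'\}$, where we use $y_K<0$ if $K>\sigma$. For an undelivered update the indicator is zero. Also, $t'_{N+1}\geq\sum_{i\leq g}X_i(n_i')$. Together these give
\[
P_N-\gamma N\geq\sum_{i=1}^g\xi_i .
\]
Since $X(n')\geq C+I_1$, the strong law gives $P_N\geq cg/2$ for large $N$. By (\ref{slln}), for each $\delta>0$ and all large $N$,
\[
P_N-\gamma N\geq-\delta g\geq-2\delta P_N/c .
\]
So $\Delta^p\geq\gamma/(1+2\delta/c)$, and we let $\delta\to0$.

\textit{Step 4: Proof of (b).} Under (\ref{rule}), the updates are handled in an i.i.d. manner. Let $\alpha=\Pr(K\leq n)$. The identity $\E[\xi]=0$ reads
\[
\E[X(n)]+\E[(C+T_K)\one\{K\leq n\}]=\gamma\alpha ,
\]
so $\alpha>0$. By the strong law, $N/g(N)\to\alpha$. A delivery occurs between the start of its own update and the start of the next, so $t'_{N+1}/N\to\E[X(n)]/\alpha$. Likewise, $\frac1N\sum_{j\leq N}S_j\to\E[(C+T_K)\one\{K\leq n\}]/\alpha$. Hence $P_N/N\to\gamma$.

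\textit{Step 5: Proof of (c).} The pairs $(h_j,F_j)$ are now i.i.d., so $\pi(f)$ is the product in (\ref{explicit}), and $\pi(fF)\leq\pi(f)$. Thus $q\pi(f)y\leq\mu$ implies $q\pi(fF)(y-Z)\leq\mu$. Induction in (\ref{rec}) shows that $U(y,f)=0$ whenever $q\pi(f)y\leq\mu$. This gives $J(f)=\nu/\pi(f)$.

For any $\gamma\geq0$, it also gives $U_k=r_k^++\E[U_{k+1}\mid\mathcal F_k]$: both sides vanish if $r_k\leq0$, and both equal $Q_k$ otherwise. Since $\E[U_k]\leq\gamma p^{k-1}\to0$,
\begin{align}\label{sum}
\Phi(\gamma)=\sum_{k\geq1}\E[r_k^+]=\sum_{k\geq1}\E\big[q\pi_k(y_k-\nu/\pi_k)^+\big].
\end{align}
This is (\ref{value}), because $q\pi_k=\Pr(K=k\mid\mathcal F_k)$.
\end{Proof}

For perfect feedback, $\pi_k=1$ until the first success and $\pi_k=0$ afterwards. With $\E[I]=1/\lambda$, part (b) becomes $\gamma^*=W(\emptyset)+D+\frac{D}{q}+\frac{1}{q\lambda}$, and we recover \cite[Theorem 1]{OR}. Note also that Step 2 reveals all earlier updates to the node. Late reports about them therefore cannot help.

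\subsection{Lossy Acknowledgements}

Suppose that each success is acknowledged with probability $1-\epsilon$, and that the node otherwise hears nothing. For $p>0$, the optimal policy drops an update once it is acknowledged. After $k-1$ unanswered attempts, it uses the threshold
\begin{align}\label{lossy}
W_k=\gamma^*-D-\nu\,(1+q\epsilon/p)^{k-1}.
\end{align}

\subsection{Noisy Acknowledgements}

Suppose that each ACK/NACK bit is flipped with probability $\eta\in(0,1)$, and that $p>0$. After $a$ received ACKs and $b$ received NACKs, the optimal threshold is
\[
\gamma^*-D-\nu\Big(1+\frac{q(1-\eta)}{p\eta}\Big)^{a}\Big(1+\frac{q\eta}{p(1-\eta)}\Big)^{b}.
\]

\section{The Case without Feedback}

Let $\gamma_\fb$ and $\gamma_\no$ be the optimal values with perfect feedback and with no feedback. A node can ignore its feedback, and a node with perfect feedback can simulate any other kind. So every feedback rule of Section II satisfies
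\begin{align}\label{sandwich}
\gamma_\fb\leq\gamma^*\leq\gamma_\no .
\end{align}
All three coincide if $p=0$, and we assume $p>0$ from here on. Without feedback $\pi_k=p^{k-1}$, and the optimal policy makes attempt $k$ if and only if
\begin{align}\label{blind}
A_k<W_k=\gamma_\no-D-\nu p^{1-k}.
\end{align}
The node needs only the age of its update and an attempt counter. With $T\triangleq T_K$, the two values solve
\begin{align}\label{two}
\E[G_\fb(\gamma_\fb-C)]=c=\E[G_\no(\gamma_\no-C)],
\end{align}
where
\begin{align*}
G_\fb(y)&=\E[(y-T-\nu)^+],\\
G_\no(y)&=\E[(y-T-\nu p^{1-K})^+].
\end{align*}

\subsection{Comparison with Earlier Schemes}

Let $I$ be exponential, and suppose that (\ref{blind}) retransmits with positive probability. Then the three schemes without feedback in \cite{OR} are strictly suboptimal for all choices of their parameters.

To see this, take a non-idling rule applied independently to each update, with $\E[n]<\infty$ and delivery probability $\alpha>0$. Repeating the computations of (\ref{onepacket}) and Step 4 with $n$ in place of $n'$, and using (\ref{sum}), we get
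\[
\Delta^p-\gamma_\no=\frac1\alpha\sum_{k\geq1}\E\big[r_k^+-r_k\one\{n\geq k\}\big].
\]
Since $r_k\neq0$ almost surely, optimality requires $\{n\geq k\}=\{A_k<W_k\}$ almost surely. The window based and probabilistic schemes fail at $k=2$, because they decide on the second attempt without regard to $I_2$. A single threshold would have to equal both $W_1$ and $W_2$, because the distribution functions of $A_1$ and $A_2$ are strictly increasing where positive. This is impossible, as $W_2<W_1$.

\subsection{Feedback Gain for Exponential and NBU Recharge Times}

A nonnegative variable $I$ is \textit{new better than used} (NBU) if $\Pr(I>a+b)\leq\Pr(I>a)\Pr(I>b)$ for all $a,b\geq0$. Exponential, Erlang, uniform and deterministic times are NBU.

Let $V$ be exponential with mean $1$, and define $g_\fb(y)=\E[(y-V-1)^+]$ and $g_\no(y)=\E[(y-V-e^V)^+]$. Both vanish for $y\leq1$ and increase strictly afterwards. For $y\geq1$, integration gives
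\begin{align}\nonumber
g_\fb(y)&=y-2+e^{1-y},\\
g_\no(y)&=\max_{\tau\geq0}\,(1-e^{-\tau})(y-1-\tau).\label{gno}
\end{align}
The maximum is attained where $y=\tau+e^\tau$, and it equals $e^\tau-2+e^{-\tau}$. We define
\begin{align}\label{rho}
\rho^*=\sup_{b>0}\frac{g_\no^{-1}(b)}{g_\fb^{-1}(b)} .
\end{align}
Equivalently, $\rho^*$ is the least $\rho$ with $g_\no(\rho y)\geq g_\fb(y)$ for all $y$. We verify $1.279<\rho^*\leq1.28$ in Section V.

\begin{Theorem}\label{thm2}
If the recharge time is NBU, then for every $p$, $D$ and S/C time distribution,
\[
\gamma_\no\leq\rho^*\gamma_\fb .
\]
The constant cannot be lowered, even if $D$ and an exponential recharge distribution are fixed in advance.
\end{Theorem}

\begin{Proof}
Choose the time unit so that $\nu=1$. Then $\E[Z]=q$ and $\E[T]=1$. Write $\rho=\rho^*$. We will show that
\begin{align}\label{goal}
G_\no(\rho y)\geq G_\fb(y)\quad\mbox{for all }y .
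\end{align}
Since $\rho\gamma_\fb-C\geq\rho(\gamma_\fb-C)$, this yields $\E[G_\no(\rho\gamma_\fb-C)]\geq c$, and the bound follows from (\ref{two}). As $G_\fb(y)=0$ for $y\leq1$, we only consider $y>1$.

\textit{Step 1: Renewal inequalities.} The variable $Z=I+D$ is NBU. Indeed, the defining inequality is trivial if $a<D$ or $b<D$, and otherwise it follows from $a+b-D\geq(a-D)+(b-D)$.

Let $M(t)=\#\{k:T_k\leq t\}$, so that $\Pr(T>t)=\E[p^{M(t)}]$. Given this renewal process up to time $a$, the time to its next point is stochastically at most $Z$. So $M(a+b)-M(a)$ is conditionally stochastically at least $M(b)$. Therefore $\E[p^{M(a+b)}]\leq\E[p^{M(a)}]\E[p^{M(b)}]$, that is, $T$ is NBU.

If attempts never stop, the successful ones form a renewal process with gaps distributed as $T$. Its renewal function is
\[
m(s)=q\sum_{k\geq1}\Pr(T_k\leq s)=\E\big[p^{1-K}\one\{T\leq s\}\big].
\]
We need three classical properties of an NBU variable with mean $1$ (see \cite{BP}). For $s\geq0$,
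\begin{align}
\E[(s-T)^+]&\leq s-1+e^{-s},\label{n1}\\
m(s)&\leq s,\label{n2}\\
\Pr(T\leq s)&\geq1-e^{-m(s)}.\label{n3}
\end{align}
We recall the arguments. Integrating the NBU inequality shows that $u(s)=\E[(T-s)^+]$ satisfies $u(s)\leq\Pr(T>s)=-u'(s)$ almost everywhere. So $u(s)\leq e^{-s}$, which is (\ref{n1}). By Wald's identity, the first renewal after $s$ has mean $m(s)+1$. Its mean overshoot is at most $1$, which gives (\ref{n2}). Finally, $R(t)=-\ln\Pr(T>t)$ is nondecreasing and superadditive, and $R(T)$ is stochastically at least $V$. So the probability of at least $j$ renewals by time $s$ is at most the probability that $j$ independent copies of $V$ sum to at most $R(s)$. Summing over $j\geq1$ gives $m(s)\leq R(s)$, which is (\ref{n3}).

\textit{Step 2: The range $1<y\leq1.9$.} Let $s=y-1$. Keeping only the event $\{T\leq s\}$ in the definition of $G_\no$,
\begin{align*}
G_\no(\rho y)&\geq\E\big[(\rho y-T-p^{1-K})\one\{T\leq s\}\big]\\
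&=G_\fb(y)+(\rho y-s)\Pr(T\leq s)-m(s).
\end{align*}
By (\ref{n2}), (\ref{n3}) and concavity, $\Pr(T\leq s)\geq m(s)(1-e^{-s})/s$. It is therefore enough that $\rho y-s\geq s/(1-e^{-s})$. Using $x\coth x\leq1+x^2/3$ and $s\leq0.9$, we have
\begin{align}\nonumber
\frac{s}{1-e^{-s}}&\leq1+\frac s2+\frac{s^2}{12}\leq1+0.575s\\
&\leq1.279(1+s)-s .\label{small}
\end{align}
This proves (\ref{goal}) in this range.

\textit{Step 3: The range $y>1.9$.} Write $z=\rho y=\tau+e^\tau$ and $a=e^\tau-1=z-1-\tau$. Since $z>2.43$, we have $\tau>0.6$, and hence $\tau>e^{-\tau}$ and $a>1/2$. Keeping only the event $\{K\leq n\}$,
\begin{align*}
G_\no(z)&\geq\sum_{k=1}^nqp^{k-1}(z-kq-p^{1-k})\\
&=(1-p^n)(z-1-nq)\triangleq w_n .
\end{align*}
We claim that some $w_n$ is at least $g_\no(z)=a(1-e^{-\tau})$.

If $q>\tau$, take $w_1=q(z-1-q)$, which is concave in $q\in[\tau,1]$. At $q=\tau$ it equals $\tau a\geq a(1-e^{-\tau})$. At $q=1$ it equals $\tau+e^\tau-2\geq e^{-\tau}+e^\tau-2$. The claim follows in this case.

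If $q\leq\tau$, write $\tau=(n+\theta)q$ with an integer $n\geq1$ and $0\leq\theta<1$. Then $w_n=(1-p^n)(a+\theta q)$ and $w_{n+1}=(1-p^{n+1})(a-(1-\theta)q)$. Expanding,
\begin{align*}
&(1-\theta)w_n+\theta w_{n+1}-a(1-e^{-\tau})\\
&\qquad=p^n\big[a(e^{-\tau}p^{-n}-1+\theta q)-\theta(1-\theta)q^2\big].
\end{align*}
From $-\ln p\geq q+q^2/2$ we get
\[
e^{-\tau}p^{-n}\geq e^{-\theta q+nq^2/2}\geq1-\theta q+q^2/2 .
\]
The bracket is thus at least $q^2(a/2-1/4)>0$, which proves the claim. By (\ref{rho}) and (\ref{n1}),
\[
G_\no(\rho y)\geq g_\no(\rho y)\geq g_\fb(y)\geq G_\fb(y).
\]

\textit{Step 4: Sharpness.} Fix $D$, the recharge distribution and $b>0$. Let $q\to0$, measuring time in units of $\nu$. In these units, take $C=b/q$ with probability $q$ and $C=0$ otherwise. Then $c\to b$, while $C\to0$ in probability. Also, $qK\to V$ in distribution, and $T/(qK)\to1$ in probability by the law of large numbers. So $(T,p^{1-K})\to(V,e^V)$ in distribution.

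For each $\gamma$, the integrands in (\ref{two}) are bounded and continuous. Hence $\E[G_\fb(\gamma-C)]\to g_\fb(\gamma)$ and $\E[G_\no(\gamma-C)]\to g_\no(\gamma)$. The limits increase strictly where they cross the level $b$, so $\gamma_\fb\to g_\fb^{-1}(b)$ and $\gamma_\no\to g_\no^{-1}(b)$. Taking the supremum over $b$ completes the proof.
\end{Proof}

\subsection{Feedback Gain for General Recharge Times}

Bursty energy arrivals can make feedback more valuable. Over all recharge distributions, we can find the worst case for each memoryless feedback channel. Let $L=1/\pi_K\geq1$ and $\psi(z)=\E[(z-L)^+]$. The function $\psi$ depends only on $p$ and the feedback channel.

\begin{Theorem}\label{thm3}
Fix $p\in(0,1)$ and a memoryless feedback channel. Over all $D$ and all S/C and recharge distributions allowed in Section II,
\begin{align}\label{worst}
\sup\frac{\gamma^*}{\gamma_\fb}=\sup_{z:\,\psi(z)\geq q}\frac{z}{1+\psi(z)} .
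\end{align}
Without feedback, this equals $(1-\max_{n\geq1}nqp^n)^{-1}$, whose supremum over $p$ is $e/(e-1)$. If acknowledgements are lost with probability $\epsilon\in(0,1)$, the supremum of (\ref{worst}) over $p$ is $(1-\epsilon^{1/(1-\epsilon)})^{-1}$.
\end{Theorem}

\begin{Proof}
Again let $\nu=1$, and put $y=\gamma_\fb$. Since $T\geq D$, (\ref{two}) gives $(y-1-D)^+\geq c\geq\E[I]=q-D>0$. So $y-1\geq q$.

Let $z$ solve $\psi(z)=y-1$, and let $B=\{C+T<y-1\}$. Given $K=k$, the variable $L$ is a product of $k-1$ i.i.d. factors. These are at least $1$, their distribution does not depend on $k$, and they are independent of $C+T$. Hence $\Pr(B\mid K)$ and $\E[(z-L)^+\mid K]$ are both nonincreasing in $K$. By (\ref{value}) and Chebyshev's association inequality,
\begin{align*}
\Phi(z)&\geq\E\big[\one_B\big((z-L)^+-C-T\big)\big]\\
&\geq\E\big[\one_B\big(\psi(z)-C-T\big)\big]=c .
\end{align*}
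Thus $\gamma^*\leq z$, and $\gamma^*/\gamma_\fb\leq z/(1+\psi(z))$ with $\psi(z)\geq q$.

Conversely, fix $z$ with $\psi(z)\geq q$ and set $D=0$. Let $I=q/\delta$ with probability $\delta$, let $C=(\psi(z)-q)/\delta$ with probability $\delta$, and let each be zero otherwise. Then $\nu=1$ and $c=\psi(z)$. As $\delta\to0$, we have $C+T\to0$ in probability. As in the last step of the previous proof, $\gamma^*\to z$ and $\gamma_\fb\to1+\psi(z)$. This proves (\ref{worst}).

For lossy acknowledgements with $0<\epsilon\leq1$, we have $L=\beta^{K-1}$ with $\beta=1+q\epsilon/p$. The function $\psi$ is linear between the points $\beta^n$, $n\geq0$, so $z/(1+\psi(z))$ is monotone between them. At $z=\beta^n$ this ratio equals $(1-\kappa_n)^{-1}$, where
\[
\kappa_n=\frac{\E[\min\{L,\beta^n\}]-1}{\beta^n}=\frac{q\epsilon}{\beta^n}\sum_{k=0}^{n-1}(p\beta)^k .
\]
The case $\epsilon=1$ is no feedback, and there $\kappa_n=nqp^n$. A maximizing $n$ has $(n+1)p\leq n$, that is, $nq\geq p$. Bernoulli's inequality then gives $\psi(p^{-n})=p^{-n}-1-nq\geq nq^2/p\geq q$, so the constraint in (\ref{worst}) holds. Finally, $nqp^n\leq nqe^{-nq}\leq1/e$, and this bound is approached as $q\to0$ with $nq\to1$.

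For $\epsilon<1$, let $u=(p\beta)^n$. Since $p\beta=(1-\epsilon)p+\epsilon\geq p^{1-\epsilon}$, we have $\beta^{-n}\leq u^{\epsilon/(1-\epsilon)}$. Therefore
\[
\kappa_n\leq\frac{\epsilon}{1-\epsilon}(1-u)u^{\epsilon/(1-\epsilon)}\leq\epsilon^{1/(1-\epsilon)},
\]
where the middle expression is largest at $u=\epsilon$. Both bounds become tight as $q\to0$ with $u\to\epsilon$. In this limit $\beta^n\to\epsilon^{-\epsilon/(1-\epsilon)}>1$ and $L\to e^{\epsilon V}$ in distribution. So $\psi(\beta^n)$ has a positive limit, and the constraint eventually holds.
\end{Proof}

\section{Numerical Results}

We first verify the bounds on $\rho^*$. Take $b=9/4$ in (\ref{rho}). Then $g_\no^{-1}(b)=4+\ln4>5.386$ and $g_\fb(4.21)>b$. So $\rho^*>5.386/4.21>1.279$.

For the upper bound, by (\ref{gno}) it suffices to find, for each $y>1$, some $\tau\geq0$ with
\[
d_\tau(y)\triangleq(1-e^{-\tau})(1.28y-1-\tau)-g_\fb(y)\geq0 .
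\]
For $y\leq1.9$, the choice $\tau=y-1$ works by (\ref{small}). For larger $y$, note that $d_\tau$ is concave, so it is enough to check the endpoints of an interval. The table gives $10^4d_\tau$ at the endpoints, rounded down. In the last row $d_\tau$ is increasing. This proves $\rho^*\leq1.28$.

\begin{center}
\begin{tabular}{c|c|c|c}
range of $y$ & $e^\tau$ & left end & right end\\ \hline
$[1.9,\,2.5]$ & $2$ & $628$ & $302$\\
$[2.5,\,3.5]$ & $3$ & $111$ & $55$\\
$[3.5,\,4]$ & $3.6$ & $61$ & $6$\\
$[4,\,4.5]$ & $4$ & $4$ & $0.8$\\
$[4.5,\,5]$ & $4.5$ & $21$ & $118$\\
$[5,\,\infty)$ & $5$ & $141$ & --
\end{tabular}
\end{center}

Next, we apply Theorem \ref{thm1} to a test case from \cite{OR}: $D=1$, $I$ is exponential with mean $1$, and $C$ equals $1$ with probability $15/19$ and $20$ otherwise. We take $p=1/2$ and lossy acknowledgements, so $c=6$ and $\nu=4$. Let $\Gamma_k$ be a sum of $k$ independent unit exponentials. For $\gamma\leq25$, the equation $\Phi(\gamma)=c$ reads
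\[
\sum_{k\geq1}2^{-k}\,\E\big[(\gamma-1-k-4(1+\epsilon)^{k-1}-\Gamma_k)^+\big]=7.6 .
\]
Its root and the first three thresholds in (\ref{lossy}) are as follows.

\begin{center}
\begin{tabular}{l|c|c|c|c}
 & $\gamma^*$ & $W_1$ & $W_2$ & $W_3$\\ \hline
$\epsilon=0$ (perfect) & $16.49$ & $11.49$ & $11.49$ & $11.49$\\
$\epsilon=1/2$ & $18.09$ & $13.09$ & $11.09$ & $8.09$\\
$\epsilon=1$ (none) & $19.13$ & $14.13$ & $10.13$ & $2.13$
\end{tabular}
\end{center}

As feedback degrades, the node accepts older updates for a first attempt but gives up on them sooner. Since $A_3\geq3$, the node without feedback sends each update at most twice. Here $\gamma_\no/\gamma_\fb\approx1.16$.

\section{Conclusions}

In this paper, we minimized average peak AoI over all causal policies for intermittent status updating on an i.i.d. erasure channel with imperfect or no feedback. The optimal policy uses an age threshold that depends on the feedback received for the current update, and the threshold is explicit when feedback is memoryless. Removing feedback costs at most a factor $\rho^*\leq1.28$ for NBU recharge times and at most $e/(e-1)$ for general ones. Both $\rho^*$ and $e/(e-1)$ are sharp. Our proofs rely on the fact that the sum of the peaks splits into separate contributions of individual updates. Time average AoI does not split in this way, and our results do not cover it.

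\end{document}
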